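# Random Worlds Beyond Maximum Entropy: Two-Variable Unary Defaults Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

The random-worlds method assigns a degree of belief to a query by counting the finite models of a statistical knowledge base. Grove, Halpern, and Koller connected the method to maximum entropy when all predicates are unary, and asked whether the degrees of belief that this connection leaves undetermined can be computed in some other way. We show that in general they cannot, because the unary language is as hard as the full language. Any query and any eventually consistent knowledge base, with predicates of any arity, can be translated effectively into a query about one individual and a knowledge base consisting of one fact and finitely many quantifier-free, two-variable defaults over unary predicates. The translation preserves both the existence and the value of the degree of belief. We also determine the power of the method exactly. In the full language and in this fragment alike, the degrees of belief are precisely the reals in $[0,1]$ that are computable from the second Turing jump. With real-valued tolerances, as in the original definition, it is $\Pi^1_1$-complete to decide whether a degree of belief exists, or whether it equals 1. For all small tolerances, our default knowledge bases have a unique and explicit maximum-entropy point. The computation is carried by a vanishing fraction of the domain, to which the queried individual belongs.

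## 1. Introduction

Suppose an agent knows that birds typically fly, that penguins are rare, and that Tweety is a penguin. How strongly should it believe that Tweety flies? The *random-worlds method* answers such questions by counting. It lists the $N$-element models of the agent's knowledge base and takes the fraction in which the query holds. Words such as "typically" are read as statements about proportions, true up to small tolerances. The *degree of belief* is obtained by letting $N$ grow and then letting the tolerances shrink. Bacchus, Grove, Halpern, and Koller (1996) show that this delivers much of what is wanted from default reasoning. But when does the limit exist, and how can it be found?

Grove, Halpern, and Koller (1994), henceforth GHK, took up these questions. The picture that emerged is divided by arity. If all predicates are unary, almost all models lie near the maximum-entropy points of a semialgebraic set. When there is one such point, and the individual we ask about belongs to a class of positive proportion there, the answer can be read off that point. With a binary predicate, on the other hand, the problem is undecidable even without statistics (Grove, Halpern, & Koller, 1996b).

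GHK point out that the unary half of this picture is incomplete, since default reasoning constantly deals with classes of vanishing proportion. They ask whether some technique, perhaps one that avoids entropy, computes degrees of belief in such cases (Section 4.4 of their paper). They also conjecture that, at small positive tolerances, a class with proportion zero at a maximum-entropy point is empty in almost all nearby models (their footnote 9).

We show that there is no such general technique and that the conjecture is false. Both facts come from a stronger result: *as far as computability is concerned, restricting to unary predicates gains nothing*. Consider knowledge bases made of one fact about an individual $c$ and finitely many defaults of the form "pairs satisfying $\alpha$ typically satisfy $\chi$". Here $\alpha$ and $\chi$ are Boolean combinations of unary predicates, and each default has its own tolerance. There are no quantifiers, no equality, no arithmetic operations, and no numerical statistics. We prove the following.

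- Every random-worlds problem with an eventually consistent knowledge base, of any arity, translates effectively into one of this form. Existence and value of the degree of belief are preserved (Theorem 3.2).
- No algorithm distinguishes degree of belief 0 from degree of belief 1 for these knowledge bases, even if promised that one of the two holds (Corollary 4.1).
- The degrees of belief, both here and in the full language, are exactly the reals in $[0,1]$ computable from $\emptyset''$ (Theorem 4.2).
- With real tolerances, existence of the degree of belief and default entailment are both $\Pi^1_1$-complete, here and in the full language (Theorem 4.3).

For purely first-order knowledge bases of any arity, these last two questions are arithmetical. Thus unary defaults are strictly harder than arbitrary first-order information. By contrast, first-order unary knowledge bases are manageable (Grove, Halpern, & Koller, 1996a). Defaults in one variable give linear constraints, the setting of Paris and Vencovská (1989), Goldszmidt, Morris, and Pearl (1993), and Bourne and Parsons (1999), where maximum entropy does determine the answer.

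Our proof uses the theorem of Davis, Putnam, Robinson, and Matiyasevich on Diophantine equations. The closest earlier use of it that we know is by van Benthem and Icard (2023), who show that monadic logic becomes undecidable when it can compare numbers of tuples exactly. That argument is not available here. A unary sentence without equality keeps its truth value when every element is duplicated, so it cannot say that a class has one member. A default says only that one quantity is negligible beside another, so it cannot state an equation.

Our knowledge bases therefore do not assert the equations. They are arranged so that the *most numerous* of their models happen to contain a one-element class and an exact integer solution. These models outnumber the rest by a factor that is huge but subexponential in $N$, and so is invisible to entropy. The idea of letting larger worlds carry longer computations comes from the non-unary results of Grove et al. (1996b).

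Section 2 fixes the definitions. Section 3 states the main theorems and gives the construction. Section 4 draws the computational consequences, and Section 5 returns to maximum entropy. We conclude in Section 6. Proofs are in the appendices.

## 2. Technical preliminaries

### 2.1 The language

We use the language $\mathcal L^\approx$ of GHK. It extends first-order logic, over a finite vocabulary of predicates and constants, with proportion terms $\|\alpha\|_X$ and $\|\chi\mid\alpha\|_X$, where $X$ is a finite set of variables. Polynomials in these terms with rational coefficients may be compared by connectives $\preceq_i$ and $\approx_i$.

A *world* of size $N$ is a structure with domain $\{1,\dots,N\}$. In it, $\|\alpha\|_{x,y}$ denotes the fraction of the $N^2$ ordered pairs that satisfy $\alpha$, and similarly for other sets of variables. Given a vector $\vec\tau$ of positive real *tolerances*, $\zeta\preceq_i\zeta'$ means $\zeta-\zeta'\le\tau_i$, with the denominators of conditional proportions multiplied out. The formula $\zeta\approx_i\zeta'$ asserts this in both directions. Only finitely many tolerances matter for a given sentence, and we ignore the rest.

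**Definition 2.1:** A *two-variable default* is a sentence $\|\chi\mid\alpha\|_{x,y}\approx_i1$, where $\alpha$ and $\chi$ are Boolean combinations of unary predicates applied to $x$ and $y$. A *simple query* $\varphi(c)$ is a Boolean combination of unary predicates applied to the constant $c$. A *two-variable default knowledge base* is the conjunction of one such sentence $\psi(c)$ with finitely many two-variable defaults whose subscripts are pairwise distinct. One-variable defaults and knowledge bases are defined likewise. ∎

An *atom* is a conjunction that decides every unary predicate. We use the same symbol for an atom and for the number of elements satisfying it. A set of ordered pairs of atoms defines a quantifier-free formula in $x,y$, and the number of pairs of elements satisfying that formula is a quadratic form in the atoms.

**Definition 2.2:** Let $P$ and $Q$ be the forms given by two disjoint sets of ordered pairs of atoms, with formulas $\alpha_P$ and $\alpha_Q$. We write $P\ll Q$ for the default $\|\alpha_Q\mid\alpha_P\vee\alpha_Q\|_{x,y}\approx_i1$. For $\tau_i<1$ it holds exactly when
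$$P\le\eta\,Q,\qquad\text{where }\eta=\frac{\tau_i}{1-\tau_i}.$$
We call $\eta$ the *ratio* of the default. ∎

**Example 2.3:** If $A_1,A_2,A_3$ are the penguins, ostriches, and sparrows, then $A_1^2\ll A_2A_3$ says that pairs of penguins are rare compared with ostrich–sparrow pairs. ∎

### 2.2 Degrees of belief

Let $\Pr_N^{\vec\tau}(\varphi\mid KB)$ be the fraction of the size-$N$ models of $KB$ that satisfy $\varphi$, and let $\Pr_\infty^{\vec\tau}(\varphi\mid KB)$ be its limit, if there is one. We call $KB$ *eventually consistent* if, for each sufficiently small $\vec\tau$, it has models of all sufficiently large sizes.

**Definition 2.4:** The *degree of belief* $\Pr_\infty(\varphi\mid KB)$ exists and equals $\lambda$ if $KB$ is eventually consistent and
$$\lim_{\vec\tau\to\vec0}\liminf_{N\to\infty}\Pr\nolimits_N^{\vec\tau}(\varphi\mid KB)=\lim_{\vec\tau\to\vec0}\limsup_{N\to\infty}\Pr\nolimits_N^{\vec\tau}(\varphi\mid KB)=\lambda .$$
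If $\lambda=1$, then $KB$ *entails $\varphi$ by default*. ∎

GHK attach a *solution space* $S^{\vec\tau}[KB]$ to each unary knowledge base. For a default knowledge base, it is the closure of the set of probability vectors on the atoms that satisfy the inequalities of the defaults and give $\psi$ positive probability. Their main computational result specializes as follows.

**Theorem 2.5:** (GHK, Corollary 4.10) *Let $\varphi(c)$ and $\psi(c)$ be simple queries. Let $KB=\psi(c)\wedge KB'$ be eventually consistent, where $KB'$ is unary, has no equality, and does not mention $c$. For all sufficiently small $\vec\tau$, if $S^{\vec\tau}[KB]$ has a unique maximum-entropy point $\vec v$ and $\vec v(\psi)>0$, then $\Pr_\infty^{\vec\tau}(\varphi(c)\mid KB)=\vec v(\varphi\wedge\psi)/\vec v(\psi)$.*

### 2.3 Computability

A *system* is a finite set of equations of the forms
$$n_i+n_j=n_l,\qquad n_in_j=n_l,\qquad n_i=n_l,$$
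where the indices lie in $\{0,\dots,k\}$ and are distinct within each equation. A *solution* is a tuple $(n_1,\dots,n_k)$ of positive integers that satisfies the equations with $n_0=1$. Any polynomial equation over the positive integers becomes a system once we name its intermediate values. We use four standard facts.

- **(F1)** From an index of a computably enumerable set of tuples of positive integers of a fixed length, one can compute a system such that a tuple of that length is in the set iff some solution begins with it (Matiyasevich, 1993).
- **(F2)** By the recursion theorem, a program may use its own index, uniformly in any parameters (Rogers, 1967).
- **(F3)** A real $\lambda$ is computable from $\emptyset''$ iff the set of rationals below it and the set of rationals above it are both $\Sigma^0_3$. This holds iff $\lambda=\lim_j\lim_Mq(j,M)$ for some computable rational-valued $q$ (Zheng & Weihrauch, 2001).
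- **(F4)** The class $\Pi^1_1$ is closed under number quantifiers. For every $\Pi^1_1$ set there is a uniformly computable sequence of trees $\mathcal T_e$ of finite sequences of positive integers such that $e$ is in the set iff $\mathcal T_e$ has no infinite path (Rogers, 1967).

## 3. Defaults and computation

### 3.1 The simulation theorem

Fix $d\ge1$. Write $\lfloor\vec\tau\rfloor_M$ for the result of rounding $\tau_1,\dots,\tau_d$ down to multiples of $1/M!$. Our basic result says that a default knowledge base can read these tolerances with growing precision and carry out any computation on what it reads.

**Theorem 3.1:** *Given $d$ and a program for a total function $f:\mathbb N\times(\mathbb Q\cap[0,1))^d\to\mathbb Q\cap[0,1]$, we can effectively construct a two-variable default knowledge base $KB$, a simple query $\varphi(c)$, and a rational $\delta>0$ with the following property. If all components of $\vec\tau$ are below $\delta$, then $KB$ has models of all sufficiently large sizes, and for $\lim^*\in\{\liminf,\limsup\}$,*
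$$\lim_{N\to\infty}{}^{\!\!*}\ \Pr\nolimits_N^{\vec\tau}(\varphi(c)\mid KB)=\lim_{M\to\infty}{}^{\!\!*}\ f(M,\lfloor\vec\tau\rfloor_M).$$

Counting the models of a given finite size is a computation, and it needs the tolerances only to finite precision. This gives our main theorem.

**Theorem 3.2:** *Given sentences $\varphi_0$ and $KB_0$ of $\mathcal L^\approx$ over any vocabulary, with $KB_0$ eventually consistent, we can effectively construct an eventually consistent two-variable default knowledge base $KB$ and a simple query $\varphi(c)$ such that, for all sufficiently small $\vec\tau$ and for $\lim^*\in\{\liminf,\limsup\}$,*
$$\lim_{N\to\infty}{}^{\!\!*}\ \Pr\nolimits_N^{\vec\tau}(\varphi(c)\mid KB)=\lim_{N\to\infty}{}^{\!\!*}\ \Pr\nolimits_N^{\vec\tau}(\varphi_0\mid KB_0).$$
*In particular, $\Pr_\infty(\varphi(c)\mid KB)$ exists iff $\Pr_\infty(\varphi_0\mid KB_0)$ does, and then the two are equal.*

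The rest of this section describes the construction behind Theorem 3.1.

### 3.2 From computations to equations

A typical model will contain a guess at $\lfloor\vec\tau\rfloor_M$, together with evidence for a value of $f$. Defaults can forbid a guess that is too large. To discourage one that is too small or too coarse, we assign it a cost.

**Definition 3.3:** A *certificate* of level $M\ge2$ is a pair $(M,\vec\rho)$, where the components of $\vec\rho\in(0,1)^d$ are multiples of $1/M!$. Let $w_0=1/20$ and $w_j=w_{j-1}/(4(1+d\cdot j!))$. The *cost* of the certificate is
$$\kappa(M,\vec\rho)=w_0-\sum_{j=1}^Mw_j\Big(1+\sum_{i=1}^d\lfloor j!\,\rho_i\rfloor\Big).\quad∎$$

Write $\sigma_M=(M,\lfloor\vec\tau\rfloor_M)$. For tolerances below 1, this is a certificate for all large $M$.

**Lemma 3.4:** *Every cost lies in $(0,1/20)$. Suppose $\sigma_M$ and $(M',\vec\rho)$ are certificates, $\rho_i\le\tau_i$ for all $i\le d$, and $\kappa(M',\vec\rho)\le\kappa(\sigma_M)+w_M/2$. Then $M'\ge M$ and $\lfloor\vec\rho\rfloor_M=\lfloor\vec\tau\rfloor_M$.*

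Levels must also become available one at a time as the domain grows, so that no value of $f$ is skipped. Given thresholds $1=N_1<N_2<\cdots$, a *code* of $(M,\vec\rho)$ is a tuple $(p_1,p'_1,\dots,p_d,p'_d,a,a',r,r',t)$ of positive integers such that
$$\frac{p_i}{p_i+p_i'}=\rho_i,\qquad\frac a{a'}=\kappa(M,\vec\rho),\qquad\Big|\frac r{r+r'}-f(M-1,\lfloor\vec\rho\rfloor_{M-1})\Big|\le\frac1M,\qquad t=N_{M-1}.$$
A code determines its certificate.

**Lemma 3.5:** *From $d$ and a program for $f$ we can compute a system $\Sigma$ for which there are thresholds such that:*

*(a) every solution of $\Sigma$ begins with a code of a certificate;*

*(b) every certificate of level $M$ has a code that begins a solution whose entries are all at most $\ln N_M$;*

*(c) $1/w_M\le\ln N_M$ for $M\ge2$.*

### 3.3 From equations to defaults

Let $n_1,\dots,n_k$ be the unknowns of $\Sigma$. We keep the names $p_i,p_i',a,a',r,r',t$ for the first $2d+5$ of them. Each $n_i$, including $n_0$, will be an atom. Each also has a magnified *copy* $X_i$, and we write $X_a$ and $X_{a'}$ for the copies of $a$ and $a'$.

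Replace the three kinds of equation in $\Sigma$ by
$$X_in_0+X_jn_0=X_ln_0,\qquad X_in_j=X_ln_0,\qquad X_in_0=X_ln_0,$$
and add the *copy equations* $X_0n_i=X_in_0$ for $1\le i\le k$. List all these equations as $L_m=L_m'$ for $1\le m\le E$.

We now form $J=2E+1$ fractions $Q_j/P_j$. The first $2E$ are $L_m/(L_m+L_m')$ and $L_m'/(L_m+L_m')$. The last involves a further atom $Y_3$:
$$\frac{Q_J}{P_J}=\frac{Y_3X_{a'}}{Y_3X_{a'}+n_0X_{a'}+n_0X_a}.$$
Put $\epsilon_m=(L_m-L'_m)/(L_m+L_m')$. Whenever the denominators are positive,
$$R:=4^E\prod_{j=1}^J\frac{Q_j}{P_j}=\frac{\prod_m(1-\epsilon_m^2)}{1+\dfrac{n_0}{Y_3}\Big(1+\dfrac{X_a}{X_{a'}}\Big)}.\tag{1}$$
So $R$ is large when the equations hold, $n_0$ is small, and the cost is low.

Take enough unary predicates to have distinct atoms
$$G,\ B;\qquad n_0,\dots,n_k,\quad X_0,\dots,X_k,\quad Y_1,\dots,Y_4,\quad y_1,\dots,y_J,\quad s_1,\dots,s_J,\quad z_0,\dots,z_J.$$
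Let $K$ be the total number of atoms. All atoms other than $G$ and $B$, including any unnamed ones, are called *registers*. Let $T$ be the sum of the registers and let $b=B+T$, so that $N=G+b$.

**Definition 3.6:** Let $\psi$ be the disjunction of the atoms $r$ and $r'$, and let $\varphi$ be the atom $r$. The knowledge base $KB$ consists of $\psi(c)$ and the following defaults.

- **(D1)** $T^2\ll n_0B$.
- **(D2)** $Y_2^2\ll n_0Y_1$, $\ Y_3^2\ll n_0Y_2$, $\ Y_4^2\ll n_0Y_3$, and $n_i^2\ll n_0Y_4$ for $1\le i\le k$.
- **(D3)** $n_0^2\ll n_0X_i$ for $0\le i\le k$.
- **(D4)** $y_jz_0\ll Q_j$, $\ P_j\ll s_jz_0$, and $z_js_j\ll z_{j-1}y_j$ for $1\le j\le J$.
- **(D5)** $b\,z_0\ll Nz_J$.
- **(D6)** $n_0p_i\ll n_0p_i'$ for $1\le i\le d$.

The defaults (D6) have subscripts $1,\dots,d$, and the others have distinct larger subscripts. We set $\delta=10^{-7}K^{-2}$. ∎

When the products are expanded in the order written, no ordered pair of atoms occurs twice in one default. Thus Definition 2.2 applies to each of them.

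The intuition is as follows. Together, (D4) and (D5) bound $b$ by a small constant times $NR$. The unknown tolerances only change this constant, so they do not affect where the bound is largest. Each extra element outside $G$ multiplies the number of worlds, so most models make $R$ nearly as large as possible. By repeated square roots, (D1) and (D2) force $n_0/Y_3$ to be at least of order $(n_0/N)^{1/8}$. A second element in $n_0$ therefore reduces $b$ by an amount of order $N^{7/8}$. The registers hold only about $N^{1/2}$ elements and cannot make up the loss.

### 3.4 A second concentration phenomenon

Fix $\vec\tau$ with all components below $\delta$. Implied constants and the phrase "large $N$" may depend on $KB$ and $\vec\tau$, but on nothing else. Let $\beta$ be $4^{-E}$ times the product of the ratios of all defaults in (D4) and (D5). Note that $\beta\le1/4$. Let $\mu_1,\mu_2,\mu_3$ be the ratios of (D1) and of the first two defaults in (D2). Define
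$$\theta=\mu_1^{-1/8}\mu_2^{-1/4}\mu_3^{-1/2}(\beta N)^{-1/8},\qquad\Delta=1-\frac b{\beta N}.$$
We call $\Delta$ the *deficit*. The first lemma shows that it controls the other quantities.

**Lemma 3.7:** *Suppose nonnegative real values for the atoms, with sum $N$, satisfy (D1)–(D5) and $T>0$. Then all $n_i$ and $X_i$ are positive, $0<\Delta<1$, and:*

*(a) $\displaystyle1-\Delta\le\frac{\prod_m(1-\epsilon_m^2)}{1+\theta\,n_0^{1/8}(1+X_a/X_{a'})}$;*

*(b) $n_i\le n_0(\beta N/n_0)^{1/32}$ for all $i$;*

*(c) $T\le\beta N\Delta^4$ and $T\ln(6Kb/T)\le\beta N\Delta^2/2$.*

For each $N$, let $M=M(N)$ be defined by $N_M\le N<N_{M+1}$. Then $M\to\infty$ as $N\to\infty$.

**Lemma 3.8:** *For large $N$, $KB$ has a model of size $N$ with deficit $\theta\,(1+\kappa(\sigma_M)+O(N^{-1/20}))$.*

Models with a noticeably larger deficit are too few to matter. This determines what the typical model looks like.

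**Proposition 3.9:** *The following holds in all but a fraction $o(1)$ of the size-$N$ models of $KB$. We have $n_0=1$, and $(n_1,\dots,n_k)$ is a solution of $\Sigma$. The certificate $(M',\vec\rho)$ that it codes satisfies $M'\in\{M,M+1\}$ and $\lfloor\vec\rho\rfloor_M=\lfloor\vec\tau\rfloor_M$. If $N=N_M$, then $M'=M$.*

Once the sizes of the atoms are fixed, $\varphi(c)$ has probability $r/(r+r')$. The query therefore reports a value of $f$, and Theorem 3.1 follows.

## 4. Computing degrees of belief

### 4.1 The possible values

First let $f$ ignore its second argument.

**Corollary 4.1:** *From a computable sequence of rationals in $[0,1]$ that converges to $\lambda$, we can effectively construct a two-variable default knowledge base and a simple query with $\Pr_\infty^{\vec\tau}(\varphi(c)\mid KB)=\lambda$ for all sufficiently small $\vec\tau$. In particular, no algorithm decides whether the degree of belief for such a knowledge base is 0 or 1, even under the promise that it is one of the two.*

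This does not depend on how the tolerances approach zero. It holds equally if they are all required to be the same, or to be rational. Letting $f$ consult a tolerance adds a second limit, and this gives an exact characterization.

**Theorem 4.2:** *For $\lambda\in[0,1]$, the following are equivalent:*

*(a) $\lambda=\Pr_\infty(\varphi\mid KB)$ for some sentences $\varphi$ and $KB$ of $\mathcal L^\approx$;*

*(b) $\lambda=\Pr_\infty(\varphi(c)\mid KB)$ for some simple query and two-variable default knowledge base;*

*(c) $\lambda$ is computable from $\emptyset''$.*

### 4.2 Existence and entailment

Definition 2.4 ranges over all small real tolerances, and the digits of a real number can describe an infinite path through a tree. As a result, it is much harder to tell whether a degree of belief exists than to approximate one that does.

**Theorem 4.3:** *The problems of deciding whether $\Pr_\infty(\varphi\mid KB)$ exists, and whether it equals 1, are $\Pi^1_1$-complete for $\mathcal L^\approx$. Both remain $\Pi^1_1$-hard for simple queries and eventually consistent two-variable default knowledge bases.*

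In particular, default entailment for this fragment has no sound and complete proof system whose theorems form an arithmetical set. Unlike Corollary 4.1, this theorem needs irrational tolerances. If only rational ones were allowed, both problems would be arithmetical.

### 4.3 Defaults in one variable

The second variable is what takes us beyond maximum entropy.

**Proposition 4.4:** *An eventually consistent one-variable default knowledge base satisfies the hypotheses of Theorem 2.5 for all sufficiently small $\vec\tau$. For such knowledge bases and simple queries, the two problems of Theorem 4.3 reduce effectively to the first-order theory of the real exponential field.*

Macintyre and Wilkie (1996) showed that this theory is decidable if Schanuel's conjecture holds; see also Berarducci and Gallinaro (2026). A proof of that conjecture has recently been announced (OpenAI, 2026). None of our results depends on it.

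## 5. The limits of maximum entropy

One might expect our knowledge bases to hide a difficult entropy maximization. They do not.

**Proposition 5.1:** *Let $KB$ be as in Definition 3.6, and let all tolerances be below $\delta$. Then $S^{\vec\tau}[KB]$ has a unique maximum-entropy point $\vec v$. It gives probability $1-\beta$ to $G$, probability $\beta$ to $B$, and probability 0 to every register.*

The conjecture in footnote 9 of GHK would imply that the registers are empty in almost all models near $\vec v$. But in every model, $c$ lies in a register. So the conjecture is false.

Theorem 2.5 makes two assumptions about maximum-entropy points: that there is only one, and that $\psi$ has positive probability there. Our knowledge bases violate only the second. Violating only the first is just as damaging. Take a new unary predicate $\mathit{Red}$, a new constant $c'$, and a new subscript $j$, and let
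$$KB^+=KB\ \wedge\ \|\mathit{Red}(x)\Leftrightarrow\varphi(c)\|_x\approx_j1 .$$
This knowledge base is still unary, although its last conjunct mentions $c$. It says nothing about $c'$.

**Corollary 5.2:** *For all sufficiently small $\vec\tau$, the space $S^{\vec\tau}[KB^+]$ has exactly two maximum-entropy points. The degree of belief $\Pr_\infty(\mathit{Red}(c')\mid KB^+)$ exists iff $\Pr_\infty(\varphi(c)\mid KB)$ does, and then the two are equal.*

It is therefore undecidable around which of two explicit maximum-entropy points the worlds concentrate.

The same phenomenon can be stated without logic. A classical justification of maximum entropy is that, under mild conditions, conditioning a long random word on linear constraints on its letter frequencies gives its first letter the maximum-entropy distribution in the limit (Van Campenhout & Cover, 1981; Csiszár, 1984). For quadratic constraints, the limiting distribution need not even be computable.

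**Corollary 5.3:** *Let $\lambda\in[0,1]$ be the limit of a computable sequence of rationals. There are a finite alphabet, a set of red letters in it, and finitely many inequalities in the letter frequencies with the following properties. The inequalities have rational coefficients and degree at most two, and one of them is strict. If a uniformly random word of length $N$ is conditioned on satisfying them, the probability that its first letter is red is defined for large $N$ and tends to $\lambda$.*

## 6. Conclusion

GHK showed that unary predicates are enough to make a knowledge base concentrate around points of maximum entropy. We have shown that they are not enough to make its degrees of belief computable. Two-variable defaults over unary predicates reproduce everything that the random-worlds method does for eventually consistent knowledge bases in the full language.

Our knowledge bases are large and artificial, and we claim only that the translation is effective. Nothing here contradicts the theorems of GHK or limits their use where their hypotheses hold. The results show that some such hypotheses are unavoidable. Any general procedure must restrict more than the arity of the predicates, for example by limiting the number of variables in a proportion.

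## Appendix A. Proofs for Section 3

**Proof of Lemma 3.4:** The $j$th term of the sum in Definition 3.3 is positive and at most $w_j(1+d\cdot j!)=w_{j-1}/4$. Since $w_j\le w_{j-1}/4$, the terms with $j>M$ total at most $w_M/3$. Taking $M=0$ gives the first claim.

For $j\le M$, the $j$th term for $\sigma_M$ is $w_j(1+\sum_i\lfloor j!\,\tau_i\rfloor)$. This is at least the $j$th term for $(M',\vec\rho)$, where absent terms count as 0. If $M'<M$ or $\lfloor\vec\rho\rfloor_M\ne\lfloor\vec\tau\rfloor_M$, the two $M$th terms differ by at least $w_M$. Then $\kappa(M',\vec\rho)\ge\kappa(\sigma_M)+w_M-w_M/3$, contrary to assumption. ∎

**Proof of Lemma 3.5:** Let $\Sigma_e$ be the system that (F1) assigns to the index $e$. By (F2), we can compute an index $e$ of the following enumeration procedure. It sets $N_1=1$ and runs stages $M=2,3,\dots$. Stage $M$ has three steps.

1. Enumerate one code for each of the finitely many certificates of level $M$. This uses only $f$ and $N_{M-1}$.
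2. For each of these codes, search for a solution of $\Sigma_e$ that begins with it.
3. Choose $N_M>N_{M-1}$ so that $\ln N_M$ is at least $1/w_M$ and at least every entry of the solutions found.

Each enumerated code belongs to the set with index $e$, so each search succeeds by (F1). Hence every stage terminates. Take $\Sigma=\Sigma_e$. Part (a) follows from (F1), and parts (b) and (c) from step 3. ∎

**Proof of Lemma 3.7:** Since $T>0$, (D1) gives $n_0>0$, and then (D3) gives $X_i>0$. Every $P_j$ contains a product of $n_0$ with a copy, so $P_j>0$. By (D4), $s_j>0$ and $z_0>0$.

If $\eta,\eta',\eta''$ are the ratios of the three defaults of (D4) with index $j$, then
$$z_j\le\eta''z_{j-1}\frac{y_j}{s_j}\le\eta\eta'\eta''\,z_{j-1}\frac{Q_j}{P_j}.$$
Chaining these inequalities and using (D5) gives $b\le\beta NR$, that is, $1-\Delta\le R$. As $b>0$, every $Q_j$ is positive. Hence $Y_3>0$ and, by the copy equations, every $n_i>0$. So (1) applies, $R<1$, and $0<\Delta<1$.

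Put $\xi=n_0/(\beta N)$. Since $n_0\le b\le\beta N$, we have $\xi\le1$. By (D1),
$$Y_1\le T\le(\mu_1n_0\beta N)^{1/2}=\mu_1^{1/2}n_0\,\xi^{-1/2}.\tag{2}$$
The first two defaults of (D2) now give $Y_3\le\mu_1^{1/8}\mu_2^{1/4}\mu_3^{1/2}n_0\,\xi^{-1/8}$. Equivalently, $n_0/Y_3\ge\theta n_0^{1/8}$. With (1), this proves (a). All ratios are below 1, so the remaining defaults of (D2) give $Y_4\le n_0\xi^{-1/16}$ and $n_i\le n_0\xi^{-1/32}$. This proves (b), which is trivial for $i=0$.

Since $\theta n_0^{1/8}\ge\xi^{1/8}$, part (a) gives $1-\Delta\le1/(1+\xi^{1/8})$, and so $\xi^{1/8}\le2\Delta$. By (2),
$$T\le\mu_1^{1/2}\beta N\xi^{1/2}\le16\mu_1^{1/2}\beta N\Delta^4 .$$
Using $\ln u\le2\sqrt u$ and $b\le\beta N$, we get
$$T\ln(6Kb/T)\le2(6KbT)^{1/2}\le8(6K)^{1/2}\mu_1^{1/4}\,\beta N\Delta^2 .$$
Both claims of (c) follow, because $\mu_1<2\delta<16^{-4}(6K)^{-2}$. ∎

**Proof of Lemma 3.8:** For large $N$, $\sigma_M$ is a certificate. Write $\kappa=\kappa(\sigma_M)$. By Lemma 3.5(b), choose a solution $n_1,\dots,n_k\le\ln N$ that codes it. Leave the unnamed registers empty, and set
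$$n_0=1,\qquad X_i=\lfloor N^{2/5}\rfloor n_i,\qquad z_0=\lfloor N^{1/5}\rfloor,\qquad Y_1=\lfloor(\mu_1\beta N)^{1/2}-2N^{9/20}\rfloor .$$
Choose $Y_2,Y_3,Y_4$ in turn to be the largest integers allowed by (D2). They have orders $N^{1/4}$, $N^{1/8}$, and $N^{1/16}$, and
$$1/Y_3=\theta\,(1+O(N^{-1/20})).$$
The rest of (D2) and all of (D3) hold for large $N$. The defaults (D6) hold because $p_i/(p_i+p_i')\le\tau_i$. Every $\epsilon_m$ is 0 and $X_a/X_{a'}=\kappa$, so by (1),
$$R=1-\theta\,(1+\kappa+O(N^{-1/20})).$$

For $j=1,\dots,J$ in turn, choose integers $y_j$ as large, $s_j$ as small, and $z_j$ as large as the three defaults of (D4) respectively allow. Then choose the integer $b$ as large as (D5) allows.

For large $N$ we have $Q_j\ge\lfloor N^{2/5}\rfloor$ and $1/2\le Q_j/P_j\le1$. Thus each of the $3J+1$ quantities just rounded is at least a constant times $N^{1/5}$. Without rounding we would have $b=\beta NR$. Therefore $b=\beta NR\,(1+O(N^{-1/5}))$. Since $N^{-1/5}=O(\theta N^{-1/20})$, the deficit is as claimed.

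It remains to fill in $B$ and $G$ and to check (D1). Each register other than $Y_1$ is $O(N^{2/5}\ln N)$. Hence $T\le(\mu_1\beta N)^{1/2}-N^{9/20}$ for large $N$, and so $T^2\le\mu_1\beta N(1-N^{-1/20})$. Put $G=N-b$ and $B=b-T$. Both are positive, and $B=\beta N(1-O(N^{-1/8}))$. So (D1) holds for large $N$. Finally, interpret $c$ as any element of the atom $r$. ∎

**Proof of Proposition 3.9:** Fix sizes for the atoms that occur in some model. To specify a model with these sizes, we choose the $b$ elements outside $G$, then the $T$ register elements among them, then a register for each of those, and then $c$. There are between 1 and $2^T$ choices for $c$. Since $\binom bT\le(3b/T)^T$, the number of such models is at least $\binom Nb$ and at most
$$\binom Nb\Big(\frac{6Kb}T\Big)^T\le\binom Nb\exp(\beta N\Delta^2/2),\tag{3}$$
by Lemma 3.7(c).

Let $b^*$ and $\Delta^*$ be the values in the model of Lemma 3.8. Then $KB$ has at least $\binom N{b^*}$ models. For $1\le j\le b^*\le N/4$ we have $\binom N{j-1}/\binom Nj\le1/3$. So, for $\Delta\ge\Delta^*$,
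$$\binom Nb\le\binom N{b^*}\exp(-\beta N(\Delta-\Delta^*)).$$

Put $\Delta_1=\Delta^*+\theta N^{-1/20}$. The function $\Delta-\Delta^2/2$ is increasing on $[0,1]$, and there are at most $(N+1)^K$ choices of sizes. So the fraction of models with $\Delta\ge\Delta_1$ is at most
$$(N+1)^K\exp\!\big(-\beta N(\theta N^{-1/20}-\Delta_1^2/2)\big).$$
Here $\theta N^{-1/20}$ has order $N^{-7/40}$, while $\Delta_1^2=O(N^{-1/4})$. The fraction therefore tends to 0.

Now consider any model with $\Delta<\Delta_1$. By Lemma 3.7(a), $\epsilon_m^2\le\Delta=O(N^{-1/8})$ for every $m$, and
$$n_0^{1/8}\Big(1+\frac{X_a}{X_{a'}}\Big)\le\frac{\Delta}{\theta(1-\Delta)}\le1+\kappa(\sigma_M)+O(N^{-1/20}).\tag{4}$$
Since $\kappa(\sigma_M)<1/20$ and $2^{1/8}>1.09$, the positive integer $n_0$ equals 1 for large $N$. Lemma 3.7(b) then gives $n_i\le N^{1/32}$.

The bound on $\epsilon_m$ gives $L_m/L_m'=1+O(N^{-1/16})$. For the copy equations, this says that $X_i=X_0n_i(1+O(N^{-1/16}))$. Substitute this into the other equations. We find that the left side of each equation of $\Sigma$ is $1+O(N^{-1/16})$ times its right side $n_l$. The two sides are integers that differ by $O(N^{-1/32})$, so for large $N$ they are equal. Thus $(n_1,\dots,n_k)$ solves $\Sigma$, and by Lemma 3.5(a) it codes a certificate $(M',\vec\rho)$.

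By (D6), $\rho_i\le\tau_i$. By (4) and the estimate for the copies,
$$\kappa(M',\vec\rho)=a/a'\le\kappa(\sigma_M)+O(N^{-1/20}).$$
By Lemma 3.5(c), $w_M\ge1/\ln N$, so the error term is below $w_M/2$ for large $N$. Lemma 3.4 gives $M'\ge M$ and $\lfloor\vec\rho\rfloor_M=\lfloor\vec\tau\rfloor_M$.

Finally, the atom $t$ has $N_{M'-1}$ elements and is not the whole domain. So $N_{M'-1}<N<N_{M+1}$. This gives $M'\le M+1$, and it gives $M'\le M$ if $N=N_M$. ∎

**Proof of Theorem 3.1:** The knowledge base, the query, and $\delta$ are computable from $\Sigma$. Lemma 3.8 provides models of all large sizes.

Write $f_M=f(M,\lfloor\vec\tau\rfloor_M)$. Among the models with given sizes of the atoms, the fraction satisfying $\varphi(c)$ is $r/(r+r')$. For the sizes described in Proposition 3.9 we have $M'-1\le M$, so $\lfloor\vec\rho\rfloor_{M'-1}=\lfloor\vec\tau\rfloor_{M'-1}$. By the definition of a code, $r/(r+r')$ is then within $1/M$ of $f_{M'-1}$.

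Hence $\Pr_N^{\vec\tau}(\varphi(c)\mid KB)$ is within $o(1)$ of a convex combination of $f_{M(N)-1}$ and $f_{M(N)}$. All its limit points therefore lie between $\liminf f_M$ and $\limsup f_M$. At $N=N_M$ it equals $f_{M-1}+o(1)$, so both of these bounds are limit points. ∎

**Proof of Theorem 3.2:** Let $d\ge1$ be at least as large as every subscript in $\varphi_0$ and $KB_0$. After multiplying out, each comparison in these sentences has the form $\zeta\le\tau_i\zeta'$. Here $\zeta$ is a polynomial with rational coefficients in unconditional proportions, and $\zeta'$ is a product of such proportions.

In worlds of size $\ell$, a proportion over $j$ variables is a multiple of $\ell^{-j}$ in $[0,1]$, whatever the tolerances are. So we can compute a common denominator $D(\ell)$ for all possible values of the quotients $\zeta/\zeta'$ with $\zeta'>0$.

Suppose $D(\ell)$ divides $M!$ and $\lfloor\vec\tau\rfloor_M$ has positive components. A multiple of $1/M!$ is at most $\tau_i$ iff it is at most the rounded value of $\tau_i$. Comparisons with $\zeta'=0$ do not depend on the tolerance at all. By induction on subformulas, $\vec\tau$ and $\lfloor\vec\tau\rfloor_M$ give the same truth values in all worlds of size $\ell$.

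Let $\ell(0)=1$. Let $\ell(M+1)=\ell(M)+1$ if $D(\ell(M)+1)$ divides $(M+1)!$, and let $\ell(M+1)=\ell(M)$ otherwise. This function is computable and nondecreasing, and it takes every positive integer value. Also, $D(\ell(M))$ divides $M!$ once $\ell(M)\ge2$.

Define $f(M,\vec\rho)=\Pr_{\ell(M)}^{\vec\rho}(\varphi_0\mid KB_0)$, with value 0 if this is undefined or if $\vec\rho$ has a zero component. For small $\vec\tau$ and all large $M$, we have $f(M,\lfloor\vec\tau\rfloor_M)=\Pr_{\ell(M)}^{\vec\tau}(\varphi_0\mid KB_0)$. Now apply Theorem 3.1. ∎

## Appendix B. Proofs for Section 4

**Proof of Corollary 4.1:** In Theorem 3.1, let $f(M,\vec\rho)$ be the $M$th term of the sequence. For the second claim, let this term be 1 if a given Turing machine halts within $M$ steps, and 0 otherwise. ∎

**Proof of Theorem 4.2:** Clearly (b) implies (a).

Assume (a). Let $\pi(j,N)$ be $\Pr_N^{\vec\tau}(\varphi\mid KB)$ with all tolerances equal to $1/j$. We can decide whether this number is defined and, if so, compute it. For rational $q$, we have $\lambda>q$ iff there are a rational $q'>q$ and a $j_0$ such that, for all $j\ge j_0$ and all $N'$, some $N\ge N'$ has $\pi(j,N)>q'$. This condition is $\Sigma^0_3$, and the symmetric condition expresses $\lambda<q$. So (c) holds by (F3).

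Assume (c). By (F3), write $\lambda=\lim_j\lim_Mq(j,M)$, with $q$ truncated to $[0,1]$. For $0<\rho<1$, define $j(\rho)$ by $2^{-j(\rho)-1}\le\rho<2^{-j(\rho)}$. Apply Theorem 3.1 with $d=1$, $f(M,0)=0$, and $f(M,\rho)=q(j(\rho),M)$. For large $M$, rounding $\tau_1$ down to a multiple of $1/M!$ does not change $j(\tau_1)$. Hence $\Pr_\infty^{\vec\tau}(\varphi(c)\mid KB)=\lim_Mq(j(\tau_1),M)$, which tends to $\lambda$ as $\vec\tau\to\vec0$. This proves (b). ∎

**Proof of Theorem 4.3:** By the Cauchy criterion, the degree of belief exists iff the following holds. For every rational $\epsilon>0$ there are rationals $q$ and $\delta'>0$ such that, for every $\vec\tau$ with components below $\delta'$ and for all sufficiently large $N$, the number $\Pr_N^{\vec\tau}(\varphi\mid KB)$ is defined and within $\epsilon$ of $q$. Default entailment is the same condition with $q=1$. The only quantifier over reals is universal, and what follows it is arithmetical in $\vec\tau$. By (F4), both problems are in $\Pi^1_1$.

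For hardness, let $\mathcal T$ be one of the trees in (F4). We use binary expansions that do not end in an infinite string of ones. Take $d=1$. Let $f(M,\rho)=0$ if the first $\lfloor M/2\rfloor$ binary digits of $\rho$ form a word
$$0^{m_0}1\,0^{m_1}1\cdots0^{m_l}1\qquad\text{with }(m_1,\dots,m_l)\in\mathcal T,$$
and let $f(M,\rho)=1$ otherwise. Since $2^{\lfloor M/2\rfloor}$ divides $M!$, these digits are the same for $\lfloor\vec\tau\rfloor_M$ as for $\tau_1$. Apply Theorem 3.1.

Suppose $\mathcal T$ has no infinite path. For any $\tau_1$, either its expansion has finitely many ones, or the sequence $m_1,m_2,\dots$ that it describes eventually leaves $\mathcal T$. In both cases $f(M,\lfloor\vec\tau\rfloor_M)=1$ for all large $M$. So the degree of belief is 1.

Suppose $\mathcal T$ has an infinite path $m_1,m_2,\dots$. Its entries are positive, so it gives a legitimate expansion for every $m_0$. We obtain arbitrarily small $\tau_1$ for which the lim inf is 0. For dyadic $\tau_1$ the lim inf is 1. So the degree of belief does not exist. ∎

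**Proof of Proposition 4.4:** The defaults define a polytope of probability vectors. By eventual consistency, for small $\vec\tau$ some point of it gives $\psi$ positive probability. Such points are then dense in the polytope, so the polytope is $S^{\vec\tau}[KB]$.

Entropy is strictly concave, so it has a unique maximizer $\vec v$ there. The function $-u\ln u$ has infinite slope at 0, so $\vec v$ is positive on every atom that is positive anywhere on the polytope. Thus $\vec v(\psi)>0$, and Theorem 2.5 applies. The point $\vec v$ is definable from $\vec\tau$ in the real exponential field, and so are the statements about the limit as $\vec\tau\to\vec0$. ∎

## Appendix C. Proofs for Section 5

**Proof of Proposition 5.1:** Let $H$ denote entropy, and let $h(u)=-u\ln u-(1-u)\ln(1-u)$. Consider a probability vector $\vec u$ that satisfies the defaults and gives $\psi$ positive probability. The inequalities are homogeneous, so Lemma 3.7 applies with $N=1$. We have $h(u)\le u\ln(3/u)$, and $h'\ge1$ on $(0,1/4]$. Therefore
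$$H(\vec u)\le h(b)+b\,h(T/b)+T\ln K\le h(\beta)-\beta\Delta+\beta\Delta^2/2\le h(\beta)-\beta\Delta/2 .$$
The inequalities $H(\vec u)\le h(\beta)-\beta\Delta/2$, $\ \Delta\ge0$, and $T\le\beta\Delta^4$ pass to the closure. So a point of $S^{\vec\tau}[KB]$ with entropy at least $h(\beta)$ has $\Delta=0$ and $T=0$, and must be $\vec v$.

Conversely, the proportions of the atoms in the models of Lemma 3.8 converge to $\vec v$. So $\vec v\in S^{\vec\tau}[KB]$, and $H(\vec v)=h(\beta)$. ∎

**Proof of Corollary 5.2:** Take a point of $S^{\vec\tau}[KB^+]$, with all tolerances below $\delta$. Its marginal on the old atoms lies in $S^{\vec\tau}[KB]$, and it gives $\mathit{Red}$ probability at most $\tau_j$ or at least $1-\tau_j$. By subadditivity, its entropy is at most $h(\beta)+h(\tau_j)$. Equality holds exactly when the marginal is $\vec v$ and $\mathit{Red}$ is independent of the old atoms, with probability $\tau_j$ or $1-\tau_j$. Both of these points lie in the solution space, because the atoms $r$ and $r'$ are both nonempty in the models of Lemma 3.8.

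By the symmetry between $\mathit{Red}$ and its complement, all size-$N$ models of $KB$ have the same number of expansions to models of $KB^+$. In each expansion, the proportion of red elements is within $\tau_j$ of the truth value of $\varphi(c)$. Since $c'$ is unconstrained, $\Pr_N^{\vec\tau}(\mathit{Red}(c')\mid KB^+)$ is within $\tau_j$ of $\Pr_N^{\vec\tau}(\varphi(c)\mid KB)$. The claim follows from Definition 2.4. ∎

**Proof of Corollary 5.3:** Truncate the sequence to $[0,1]$, take the knowledge base of Corollary 4.1, and fix rational tolerances below $\delta$. A letter consists of an atom and two bits, *marked* and *red*. We impose the inequalities (D1)–(D6), together with the following conditions.

- No position outside the atoms $r$ and $r'$ is marked.
- The number of marked positions is positive and at most $n_0$.
- The number of marked positions in $r$ times the number of non-red positions is at most 0.
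- The number of marked positions in $r'$ times the number of red positions is at most 0.

All the conditions are homogeneous inequalities of degree at most two with rational coefficients. They can therefore be written in terms of frequencies, and exactly one is strict.

An assignment of atoms to positions extends to an admissible word iff it extends to a model of $KB$. The marked set determines all the colors, so in that case there are between 1 and $2^T$ extensions. This is all that was used about the choices for $c$ in (3). Hence Proposition 3.9 holds for admissible words as well.

When $n_0=1$, exactly one position is marked, and it plays the role of $c$. The whole word is red if that position lies in $r$, and no letter is red otherwise. So, given the sizes of the atoms, the first letter is red with probability $r/(r+r')$. As in the proof of Theorem 3.1, the overall probability tends to $\lambda$. ∎
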